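# Fair Strategic Scheduling in One Sweep

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted jobs, each owned by a player, are to be placed fairly on identical machines. Lee, Bullinger, Abate, and Wooldridge state that a makespan threshold can be tested in polynomial time under weak ordered envy-freeness or strong monotonicity, each optionally combined with equality and credibility. Their proof analyzes eight properties in turn. We give a short proof for all of them, using one induction when credibility is not required and one averaging argument when it is. With unit-cost arithmetic, every case takes linear time after sorting the $n$ weights. This improves one of their bounds from $O(n^2)$ to $O(n\log n)$. It also repairs a gap: their greedy rule for weak ordered envy-freeness can reject a feasible instance.

## 1 Introduction

In identical machine scheduling, $n$ weighted jobs are distributed over $m$ resources so as to keep the largest load, the *makespan*, small. If every job belongs to a player who pays the load of the resource it uses, one may also want the outcome to be fair and stable.

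Lee, Bullinger, Abate, and Wooldridge [7] consider several such requirements. Under *weak ordered envy-freeness*, nobody wants to take the place of a heavier player on another resource. Under *strong monotonicity*, lighter players pay strictly less. Either can be combined with *equality* (equal weights pay equally) and *credibility* (the assignment is a Nash equilibrium). Their main result [7, Theorems 10 and 18] is that all eight combinations make the scheduling problem tractable. This paper gives a simpler proof.

### 1.1 Related Literature

Without fairness constraints, testing a makespan threshold is NP-complete [3]. Graham's Longest Processing Time rule [4] approximates the optimum and always returns a Nash equilibrium [1]. Envy-free and credible agreements in singleton congestion games were studied by Lee, Abate, and Wooldridge [6].

The closest work is [7], which contains the only earlier argument for the theorem that we know of. We keep its structural insights and prove them afresh. Our Lemma 3 merges its Lemmas 8, 9, 11, 16, and 17, and our Lemma 8 recasts its averaging bound for credible assignments. Spreading equal weights evenly over several resources also comes from there.

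Our search method follows Gagie, Saeidi, and Sapucaia [2]. They cut a sequence of positive numbers into as many blocks of non-decreasing sum as possible, in linear time. They keep one partition per prefix and show that optimizing its last block also optimizes the number of blocks. The same idea is known from the contest problem *Tower of Hay* [8]. We prove a counterpart for minimizing the number of blocks under fairness constraints.

**Table 1.** Running times for $P$-Makespan, with unit-cost arithmetic.

| Property $P$ | Stated in [7] | Proved here | Tool |
|---|---|---|---|
| $WOE$ | $O(n\log n)$; see Example 7 | $O(n\log n)$ | Lemma 6 |
| $WOE\land Eq$ | $O(n^2)$ | $O(n\log n)$ | Lemma 6 |
| $SM$, $SM\land Eq$ | $O(n\log n)$ | $O(n\log n)$ | Lemma 6 |
| Any of these four with $Cr$ | $O(n\log n)$ | $O(n\log n)$ | Lemma 8 |
| $EF$, $EF\land Cr$ | $O(n\sqrt n)$ | $O(n\log n)$ | Proposition 5 |

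### 1.2 Our Contribution

The algorithm of [7] fills one resource at a time. It is specified by three subroutines for each of the eight properties, and is analyzed case by case. We instead process prefixes of the sorted list of players, always making the *last* resource as full as possible. This has three benefits.

- **Simplicity.** A single induction covers all properties without credibility. The entire proof of the main theorem (Theorem 4) consists of three short lemmas and a count of steps.
- **Correctness.** The rule of [7] for weak ordered envy-freeness can miss a solution (Example 7). Our proof shows that the running time stated there is nonetheless achievable.
- **Speed.** Every case is linear after sorting, so even the minimum makespan can be found in time $O(n\log n)$.

Section 2 sets up the model, and Section 3 presents the algorithm. The other complexity results of [7] take only a few lines, and we include them in Sections 3.1, 3.2, and 4. The main proof does not depend on them. Section 5 concludes, and the proofs are in the appendix.

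## 2 Preliminaries

### 2.1 Notation

The players $[n]=\{1,\dots,n\}$ have positive integer weights, indexed after sorting so that $w_1\ge\dots\ge w_n$. An assignment $\mathbf a$ sends player $i$ to a resource $a_i\in[m]$. The load $v_x$ is the total weight on resource $x$. For a nonempty set $B$ of players, $W(B)$, $\overline w(B)$, and $\underline w(B)$ denote its total, largest, and smallest weight. A *class* is the set of all players of one weight. As in [7], arithmetic operations and comparisons have unit cost.

### 2.2 Problem Definition

> **Problem:** $P$-Makespan
> **Input:** The weights, the number $m$ of resources, and a threshold $t$.
> **Task:** Return an assignment with property $P$ and all loads at most $t$, or report that there is none.

The case $t=\infty$ is called $P$-Satisfiability. We assume $n>m$. Otherwise, giving each player a separate resource minimizes the makespan and satisfies every property below.

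### 2.3 Properties and Their Relations

**Definition 1 (Properties [7]).** Each condition is required for all $i,j\in[n]$ and $x\in[m]$.

- *Credibility* ($Cr$): $v_{a_i}-w_i\le v_x$.
- *Equality* ($Eq$): if $w_i=w_j$, then $v_{a_i}=v_{a_j}$.
- *Envy-freeness* ($EF$): $v_{a_i}-w_i\le v_{a_j}-w_j$.
- *Weak ordered envy-freeness* ($WOE$): if $w_i<w_j$ and $a_i\ne a_j$, then $v_{a_i}-w_i\le v_{a_j}-w_j$.
- *Strong monotonicity* ($SM$): if $w_i<w_j$, then $v_{a_i}<v_{a_j}$.
- *Weak monotonicity* ($WM$): if $w_i<w_j$, then $v_{a_i}\le v_{a_j}$.

Throughout, $F$ is a conjunction of properties from $\{WOE,SM,Eq\}$ that includes $WOE$ or $SM$. Either of these two gives

$$w_i<w_j\ \text{ and }\ a_i\ne a_j\quad\Longrightarrow\quad v_{a_i}<v_{a_j}.\tag{1}$$

### 2.4 Contiguous Assignment

A *block* is a nonempty interval of players. A *chain* $X=(B_1,\dots,B_k)$ is a partition of an initial segment of $[n]$ into blocks, listed from left to right. We write $|X|=k$. A chain that covers $[n]$ with at most $m$ blocks defines an assignment, in which resource $x$ receives $B_x$.

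**Definition 2 (Valid chain).** A chain is *valid* for $F$ and $t$ if the following hold.

- **(V0)** $t\ge W(B_1)\ge\dots\ge W(B_k)$.
- **(V1)** If $F$ includes $WOE$: $W(C)-\underline w(C)\le W(B)-\overline w(B)$ whenever $C$ directly follows $B$.
- **(V2)** If $F$ includes $SM$: each block lies inside a class, and $W(C)<W(B)$ whenever $C$ directly follows $B$ and lies in a different class.
- **(V3)** If $F$ includes $Eq$: each class that meets several blocks is a union of blocks of equal size.

In words, (V1) compares $C$ without its last player to $B$ without its first player.

**Lemma 3.** *Up to renaming resources and players of equal weight, the $F$-assignments of makespan at most $t$ are exactly the valid chains that cover $[n]$ with at most $m$ blocks.*

## 3 Tractable Properties

The following theorem contains Theorems 10 and 18 of [7], as well as the cases with $WOE\land SM$ sketched there.

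**Theorem 4.** *Let $P$ be a conjunction of properties from $\{WOE,SM,Eq,Cr\}$ that includes $WOE$ or $SM$. With unit-cost arithmetic, $P$-Makespan and $P$-Satisfiability can be solved in time $O(n)$ after sorting, and hence in time $O(n\log n)$. If a $P$-assignment exists, one of minimum makespan can be found in time $O(n\log n)$.*

Such a property is either $F$ or $F\land Cr$. We first describe the algorithm for $F$.

Divide the players, from left to right, into *groups* $G_1,\dots,G_g$. The groups are the single players if $F=WOE$, and the classes otherwise. A *$q$-chain* is a valid chain covering exactly $G_1\cup\dots\cup G_q$. The algorithm keeps one $q$-chain $A_q$ for each $q$.

The *candidate* $E_q(p,r)$ consists of $A_p$, followed by $G_{p+1}\cup\dots\cup G_q$ cut into $r$ blocks whose sizes differ by at most one, larger blocks first. We consider the following pairs $(p,r)$, in this order:

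$$(0,1),\ (1,1),\ \dots,\ (q-1,1),\ (q-1,2),\ \dots,\ (q-1,|G_q|).\tag{2}$$

So a candidate either puts some final groups on one resource, or spreads the last group over several. Along the list, $p$ and $r$ never decrease and the last block never grows.

> **Algorithm 1 (Sweep)**
> 1. Let $A_0$ be the empty chain.
> 2. For $q=1,\dots,g$, let $A_q$ be the first valid candidate $E_q(p,r)$ in the order (2). If there is none, return **None**.
> 3. Return $A_g$ if $|A_g|\le m$, and **None** otherwise.

### 3.1 Simple Satisfiability

Some cases need no search when $t=\infty$. Using a single resource satisfies $WOE$, $WM$, and $Eq$ at once, and takes time $O(n)$. A credible assignment is found in time $O(n\log n)$ by the Longest Processing Time rule [1].

An $SM$-assignment, on the other hand, need not exist, despite the entry in [7, Table 1]. The weights $(3,2,1)$ require three resources, so there is none for $m=2$.

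### 3.2 Envy-Freeness

An envy-free assignment is determined by a single number, which can be found by enumeration (Appendix B).

**Proposition 5.** *With unit-cost arithmetic, $EF$-Makespan and $(EF\land Cr)$-Makespan can be solved in time $O(n\log n)$.*

### 3.3 Weak Ordered Envy-Freeness and Strong Monotonicity

A chain for a prefix should use few resources. It should also end in a long block, since that leaves the most room for the next one. The key point is that the sweep achieves both goals at once.

**Lemma 6.** *Let $X$ be a $q$-chain, where $q\ge1$. Then Algorithm 1 defines $A_q$, we have $|A_q|\le|X|$, and the last block of $A_q$ contains the last block of $X$.*

Filling resources greedily from the left has no such guarantee.

**Example 7.** Take six players of weight 15, four of weight 10, and thirty of weight 6, with $m=8$ and $t=60$. Exponents below denote multiplicities. The assignment

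$$\{15^3\},\ \{15^3\},\ \{10^4\},\ \text{and five copies of }\{6^6\}$$

has makespan 45. It satisfies $WOE$, because $v_{a_i}-w_i=30$ for every player.

The rule of [7, Section 3.3.1] makes each successive block as long as (V0) and (V1) permit. It produces

$$\{15^4\},\ \{15^2,10^2\},\ \{10^2,6^3\},\ \text{and five copies of }\{6^5\},$$

since the right-hand side of (V1) takes the values $45,35,28,24,24,\dots$. Two players are left over, and the instance is wrongly rejected. The completeness argument in [7] overlooks that different earlier blocks can allow a longer later block.

### 3.4 Credibility

Credibility leaves only one chain to be tested, whatever $F$ is.

**Lemma 8.** *Suppose that a chain with non-increasing loads defines a credible assignment. Then it has exactly $m$ blocks. Moreover, if $R_x$ is the set of players outside $B_1,\dots,B_{x-1}$, then $B_x$ is the shortest initial segment of $R_x$ with weight at least*

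$$\mu_x=\frac{W(R_x)}{m-x+1}.$$

In particular, an $(F\land Cr)$-assignment is unique up to renaming, if it exists.

## 4 Intractable Properties

For completeness, we record the hardness results of [7]. Both the statement and the reduction from Partition [5] are theirs.

**Proposition 9 ([7]).** *Let $P$ be a possibly empty conjunction of properties from $\{Eq,WM,Cr\}$. The decision version of $P$-Makespan is NP-complete. If $P$ includes $Cr$ and at least one other property, so is the decision version of $P$-Satisfiability.*

## 5 Conclusion

Under weak ordered envy-freeness or strong monotonicity, fair assignments are chains governed by local conditions. Among the valid chains for a prefix of groups, one has both the fewest blocks and the longest last block, and a single sweep finds it. If credibility is required too, the chain is determined by averages. In both cases, sorting dominates the running time.

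## Appendix

## A Deferred Proofs

### A.1 Contiguous Assignment

**Proof of Lemma 3.** Take an $F$-assignment of makespan at most $t$. Order the used resources by non-increasing load, and list their players resource by resource, heaviest first within each. By (1), this list is sorted by weight. After renaming, we therefore have a chain satisfying (V0).

- Assume $WOE$, and let $C$ directly follow $B$. If $\underline w(C)<\overline w(B)$, then (V1) is an instance of $WOE$. Otherwise these two weights are equal, and (V1) follows from (V0).
- Assume $SM$. A lighter player pays strictly less than a heavier one, which gives both parts of (V2).
- Assume $Eq$. Two distinct blocks that meet the same class have equal loads. By (1), no player of one differs in weight from a player of the other. So both lie in that class and have equal size, which gives (V3).

Conversely, take a valid chain covering $[n]$ with at most $m$ blocks. By (V0), its makespan is at most $t$. Condition (V1) gives $v_{a_i}-w_i\le v_{a_j}-w_j$ whenever $a_i=a_j+1$. By transitivity this holds whenever $a_i>a_j$, which implies $WOE$. Under (V0) and (V2), the load drops at every change of class and never rises, which implies $SM$. Finally, (V3) implies $Eq$. ∎

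### A.2 Tractable Properties

**Proof of Lemma 6.** Each inequality between a block $B$ and its successor $C$ in Definition 2 compares $W(C)$ with $W(B)$, or compares $C$ without its last player with $B$ without its first. Hence:

$$\text{Such an inequality survives extending $B$ to the left or shortening $C$ from the right.}\tag{3}$$

We need two facts about $q$-chains.

*Truncation: deleting the groups after $G_p$ leaves a $p$-chain.* Some final blocks disappear, and the new last block may be shortened from the right. This preserves the bound $t$ and, by (3), the other inequalities. If (V3) applies, it is preserved because only whole classes are deleted.

*Shape: a $q$-chain is a $p$-chain followed by $r$ blocks, for some $(p,r)$ in (2).* Any group that meets several blocks is a union of blocks. This is vacuous for single players, and follows from (V2) or (V3) for classes. So if $G_q$ meets $r\ge2$ blocks, we take $p=q-1$. Otherwise the last block contains $G_q$. It then lies inside no other group, so it contains every group it meets, and we take $r=1$.

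We now use induction on $q$. By truncation and the induction hypothesis, $A_0,\dots,A_{q-1}$ are defined. Write $X$ as a $p$-chain $Y$ followed by $r$ blocks, with $(p,r)$ in (2). We turn $X$ into $E_q(p,r)$ in two steps, each preserving validity.

1. If $p>0$, replace $Y$ by the valid chain $A_p$. The only conditions linking this part to the remaining blocks are the inequalities between its last block and the next one. By induction, its last block can only extend to the left, so (3) applies.
2. If $r>1$, even out the sizes of the last $r$ blocks, larger blocks first. Under $Eq$ this changes nothing. These blocks lie in one class, where the inequalities just say that sizes do not increase. The first was the largest, so it does not grow, and it still passes the comparison with its predecessor or with $t$. The last was the smallest, so it does not shrink.

Thus $E_q(p,r)$ is valid, and its last block contains that of $X$. The algorithm therefore selects a pair $(p',r')$ no later in (2). Hence $p'\le p$, $r'\le r$, and the last block of $A_q$ contains that of $X$. Truncating $Y$ to a $p'$-chain gives $|A_{p'}|\le|Y|$, by induction if $p'>0$ and trivially otherwise. So

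$$|A_q|=|A_{p'}|+r'\le|Y|+r=|X|.\qquad∎$$

**Proof of Lemma 8.** Since $n>m$, some player shares a resource and would gain by moving to an empty one. So there are $m$ blocks.

The number $\mu_x$ is the average of $W(B_x)\ge\dots\ge W(B_m)$, so $W(B_x)\ge\mu_x$. It remains to show that $W(B_x)-\underline w(B_x)<\mu_x$. This is clear if $W(B_x)=\mu_x$. Otherwise $W(B_m)<\mu_x$, and credibility gives $W(B_x)-\underline w(B_x)\le W(B_m)$. ∎

**Proof of Theorem 4.** After sorting, compute the classes and the prefix sums of the weights in time $O(n)$.

*Case $P=F$.* Algorithm 1 is correct by Lemmas 3 and 6. To implement it, store for each $A_q$ only its pair $(p,r)$, its last block, and its number of blocks. The output is recovered from the pairs in time $O(n)$.

A candidate $E_q(p,r)$ is tested in constant time. Compare its first new block with the last block of $A_p$, or with $t$ if $p=0$. Under $SM$, also check that $p=q-1$. Under $Eq$, also check that $r$ divides $|G_q|$.

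By truncation, if $E_q(p,1)$ is invalid, then so is $E_{q+1}(p,1)$. Each round can therefore start at $(p,1)$, where $p$ is the value selected in the previous round. A test that does not end its round increases $p$ or $r$. Overall, $p$ increases fewer than $g$ times, and $r$ fewer than $\sum_q|G_q|=n$ times. So there are $O(n)$ tests.

*Case $P=F\land Cr$.* By Lemmas 3 and 8, the only possible solution, up to renaming, is the chain described in Lemma 8. Build it in one pass, rejecting if the players run out before $m$ blocks are formed. Accept exactly if it is valid and $v_{a_i}-w_i\le W(B_m)$ for all $i$. This takes time $O(n)$.

In both cases, $t=\infty$ gives $P$-Satisfiability. The makespan of a valid chain is $W(B_1)$, one of the $n$ prefix sums. Binary search over these finds the minimum with $O(\log n)$ linear-time runs. ∎

### A.3 Intractable Properties

**Proof of Proposition 9.** All properties can be checked in polynomial time, so the problems are in NP. Take an instance of Partition, that is, positive integers to be split into two parts of equal sum. We may assume that their total $S$ is even. Use them as weights, add two *large* players of weight $S+1$, and let $m=2$.

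Equal loads are possible only with the large players apart, and hence exactly when the Partition instance is solvable. An assignment with equal loads satisfies $Eq$, $WM$, and $Cr$. The threshold $t=3S/2+1$ is met exactly when the loads are equal, which proves the first claim.

For the second claim, $Cr$ separates the large players, since otherwise one of them would gain by moving. Then $Eq$ forces equal loads. So does $WM$, because a strictly fuller resource would hold a player who is lighter than the large player opposite and yet pays more. ∎

## B Envy-Freeness

We use the description of envy-free assignments that [7, Appendix C] quotes from earlier work on partition equilibria. Our only change is to enumerate over a smallest class.

**Proof of Proposition 5.** An assignment is envy-free exactly when $v_{a_i}-w_i$ has the same value $b\ge0$ for all players. This means that every used resource holds $k_w=b/w+1$ players of a single weight $w$.

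Let $c_w$ be the size of the class of weight $w$. A value $b$ is then feasible exactly when each $k_w$ is an integer dividing $c_w$, and

$$\sum_w c_w/k_w\le m,\qquad b+w_1\le t.$$

Every used resource has load above $b$. As $n>m$, the assignment is thus credible exactly when no resource is empty, that is, when the sum equals $m$.

Let a smallest class have size $c$ and weight $w$. Then $b\in\{0,w,\dots,(c-1)w\}$. There are at most $n/c$ classes, so all $c$ values can be tested in total time $O(n)$ after sorting. ∎
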